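\documentclass[12pt,oneside]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{latexsym}

\newtheorem{thm}{Theorem}[subsection]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{expl}[thm]{Example}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Bs}{\mathbb{B}^{\sharp}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ls}{\triangleleft}
\newcommand{\pp}{\stackrel{p}{+}}
\newcommand{\tp}{\mathrm{top}}
\newenvironment{pf}{\par\noindent{\bf Proof:} }{\ $\Box$\par\medskip}
\numberwithin{equation}{section}

\begin{document}

\title{On the Equivalence of Two Idempotent and Non-Associative Convex Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
$\mathbb B$-convexity requires a subset of $\Real^n$ to contain the Kuratowski-Painlev\'e upper limit of the generalized convex hulls of each of its finite subsets. $\Bs$-convexity only requires stability under one non-associative binary operation, and Briec showed that this amounts to the same condition for two-point subsets. We prove that the two notions coincide, and that a compact set is convex in this sense if and only if it is the limit of its own generalized convex hulls. The hull of a finite set is described by an explicit formula. It is reached after $O(\log n)$ passages to the limit, and this order is optimal. For all large $n$, the Carath\'eodory number is exactly $\binom n2+2$.
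\end{abstract}

{\bf AMS:} 52A01, 52A35, 14T10

\section{Introduction}

$\mathbb B$-convexity goes back to Briec and Horvath \cite{bh}. They transport linear convexity by the map that raises each coordinate to the power $2p+1$, which gives a hull operator $Co^p$, and let $p$ tend to infinity. A set is $\mathbb B$-convex if it contains the upper limit $Co^\infty(A)$ for each of its finite subsets $A$. In $\Real^n_+$ this is max-times convexity. Outside a single orthant terms may cancel. To deal with this, Briec \cite{b15} introduced a non-associative operation $\boxplus$ and called a set $\Bs$-convex if it is stable under the combinations $x\boxplus ty$, $t\in[0,1]$. His main result \cite[Propositions 4.2.2 and 4.2.3]{b15} is that $Co^p(\{x,y\})$ converges to a finite union of max-times segments, each lying in an orthant, and that a set is $\Bs$-convex exactly when it contains this limit for any two of its points. Hence $\mathbb B$-convex sets are $\Bs$-convex.

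Separation and polytopes for $\Bs$-convexity, also called idempotent symmetric convexity, were studied in \cite{b17} and \cite{b19}.\footnote{We have not seen the full text of these two papers, and make no priority claim for Proposition \ref{topo}$(b)$,$(c)$ taken on its own.} The work closest to ours is \cite{b25}. It gives an algebraic formula for $Co^\infty(A)$ for every finite $A$, and shows that this set need not be $\Bs$-convex. In that paper $\mathbb B$-convexity is treated as a stronger, multiary notion which non-associativity prevents one from deriving from the binary one. The signed tropical convexities of Loho and V\'egh \cite{lv} and of Loho and Skomra \cite{ls} are related but different. The hull of the points $\pm(1,1)$ is a square for the former, consists of the two points for the latter, and is a diagonal here.

We prove that the binary condition does imply the multiary one: $\mathbb B$-convexity and $\Bs$-convexity are the same. Moreover, a compact set $C$ has this property if and only if $Co^p(C)$ converges to $C$ (Theorem \ref{main}). The two-point characterization of \cite{b15} thus extends to all finite sets and to compact ones. We also determine the hull of an arbitrary finite set $A$, which by \cite{b25} may be larger than $Co^\infty(A)$. It has an explicit normal form (Theorem \ref{normal}), and the number of iterations of $Co^\infty$ needed to reach it has order $\log n$ in the worst case (Theorem \ref{iter}). The Carath\'eodory number, which is $n+1$ in an orthant, lies between $\binom n2+2$ and $\binom n2+3n$, and equals $\binom n2+2$ for all large $n$ (Theorem \ref{cara}). Its value for small $n$ is left open.

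Section 2 collects the algebraic tools. Section 3 describes the hull of a finite set and computes the Carath\'eodory number. Section 4 treats the limits of linear convexities. The proof of Theorem \ref{main} does not depend on Section 3.

\section{Non-Associative Sums and Their Algebraic Properties}

We write $[n]=\{1,\dots,n\}$. For $x\in\Real^n$ and $K\subset[n]$, $|x|$ is the vector of absolute values, $\|x\|=\max_i|x_i|$, $x_K$ is the restriction of $x$ to $K$, and $\one_K$ is the indicator vector of $K$. A {\bf signed index} is a number $\ell=\pm i$ with $i\in[n]$, and we put $x_{-i}=-x_i$.

\subsection{Bracketed Sums and Sign Vectors}

For real $u$ and $v$, $u\boxplus v$ is the one of larger absolute value if $|u|\neq|v|$, and $(u+v)/2$ otherwise \cite{b15}. This operation is commutative, idempotent and nondecreasing in each argument, and multiplication distributes over it. It acts on vectors coordinatewise. On a closed orthant it is associative and continuous. It commutes with {\bf rescaling}, that is, with multiplying each coordinate by a nonzero constant.

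For $S\subset\Real^n$ let $H(S)=\{x\boxplus ty: x,y\in S,\ t\in[0,1]\}\supset S$, and let $H^k$ be the $k$-th iterate of $H$. A set $C$ is {\bf $\Bs$-convex} if $H(C)=C$. The smallest such set containing $S$ is $\Bs[S]=\bigcup_kH^k(S)$. For $\theta,\theta'\geq0$,
\begin{equation}\label{depth}
x\in\theta H^k(S),\ y\in\theta'H^k(S)\ \Longrightarrow\ x\boxplus y\in\max\{\theta,\theta'\}H^{k+1}(S).
\end{equation}

A {\bf bracketed sum} is an expression formed with $\boxplus$ from finitely many vectors, called its terms. Repetitions are allowed. Its partial sums are the values of its subexpressions.

If $|x|\leq M\in\Real^n_+$, the {\bf sign vector} $[x]_M$ has $i$-th entry $\mathrm{sgn}(x_i)$ if $|x_i|=M_i$, and $0$ otherwise. We write $[x]_\mu$ when $M=\mu\one$, and $\tp(x)=[x]_{\|x\|}$.

\begin{fact}\label{basic}
$(a)$ $\Bs[S]$ is the set of values of the bracketed sums with terms $t_jx^j$, where $x^j\in S$, $t_j\geq0$ and $\max_jt_j=1$.

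\noindent$(b)$ Let $\ell,\ell'$ be signed indices, possibly equal. If all the terms of a bracketed sum satisfy $x_\ell+x_{\ell'}\leq0$, so does its value.

\noindent$(c)$ If $|x|,|y|\leq M$, then $[x\boxplus y]_M=[x]_M\boxplus[y]_M$, and $[sx]_M=0$ for $0\leq s<1$.
\end{fact}
\begin{pf}
The set in $(a)$ is $\Bs$-convex and contains $S$, and it lies in $\Bs[S]$ by \eqref{depth}. Claim $(b)$ holds because $\boxplus$ is odd and nondecreasing. Claim $(c)$ follows from the definition of $\boxplus$.
\end{pf}

The next lemma says when large terms can be removed. Given a digraph, a vector is called isotone if $x_i\leq x_k$ for each arc $i\to k$. Connectedness always refers to the underlying undirected graph.

\begin{lem}\label{prune}
Fix a connected digraph on $K$ and $\rho>0$. Suppose that a bracketed sum in $\Real^K$ has value $z$ with $\|z\|\leq\rho$, and that $\tp(x)$ is isotone for every term $x$ of norm greater than $\rho$. Then $z$ is the value of a bracketed sum whose terms are $0$ or original terms of norm at most $\rho$.
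\end{lem}
\begin{pf}
We show by induction that every partial sum of norm greater than $\rho$ has an isotone top. Consider a partial sum $x\boxplus y$ with $\mu=\max\{\|x\|,\|y\|\}>\rho$. Both $[x]_\mu$ and $[y]_\mu$ are isotone, hence so is $[x\boxplus y]_\mu$. If this vector is nonzero, it is $\tp(x\boxplus y)$ and $\|x\boxplus y\|=\mu$. Otherwise $[x]_\mu=-[y]_\mu\neq0$ is constant along every arc, hence constant. Then $x=-y=\pm\mu\one$ and $x\boxplus y=0$. This completes the induction.

It also shows that a partial sum $x\boxplus y$ of norm at most $\rho$ either is $0$ or satisfies $\|x\|,\|y\|\leq\rho$. Starting from the whole expression, replace it by $0$ in the first case, and continue with its two halves in the second.
\end{pf}

\subsection{Left Sums, Corners and Centres}

Put $x\ls y=x\boxplus(x\boxplus y)$. Its $i$-th entry is $x_i$ if $|x_i|\geq|y_i|$, and $y_i$ otherwise. This is the {\bf left sum} of \cite{ls}. It is associative: each coordinate of $x^1\ls\cdots\ls x^m$ is supplied by the first term of largest absolute value in that coordinate. If $|x|=|y|=|w|$, then $x\boxplus y=(x+y)/2$, and $(x\boxplus y)\ls w$ is the coordinatewise majority of $x$, $y$ and $w$.

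\begin{lem}\label{XY}
Let $z$ be the value of a bracketed sum, and let $M$ be the coordinatewise maximum of the absolute values of its terms. There are values $X,Y$ of bracketed sums in the same terms such that $|X|=|Y|=M$ and $[X\boxplus Y]_M=[z]_M$.
\end{lem}
\begin{pf}
For a single term take $X=Y=z$. Let $z=z'\boxplus z''$, and let $(M',X',Y')$ and $(M'',X'',Y'')$ be given by induction. Put
$$X=z'\ls z''\ls X'\ls X'',\qquad Y=z''\ls z'\ls Y'\ls Y''.$$
Then $|X|=|Y|=M$. If $\max\{|z'_i|,|z''_i|\}=M_i$, then $X_i=z'_i\ls z''_i$ and $Y_i=z''_i\ls z'_i$, so $X_i\boxplus Y_i=z_i$. Otherwise $|z_i|<M_i$, and $(X_i,Y_i)$ equals $(X'_i,Y'_i)$ if $M'_i=M_i$, and $(X''_i,Y''_i)$ if not. In either case $X_i=-Y_i$ by induction.
\end{pf}

\begin{defn}
Let $A\subset\Real^n$ be finite and nonempty, and let $t\in[0,1]^A$. A {\bf $t$-left sum} is the left sum of the vectors $t_aa$, $a\in A$, in some order. A {\bf $t$-corner} is a vector that agrees, on each set of at most two coordinates, with some $t$-left sum. A {\bf $t$-centre} is a vector $(U+V)/2$, where $U$ and $V$ are $t$-corners.
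\end{defn}

Let $M(t)$ be the coordinatewise maximum of the vectors $t_a|a|$. The $t$-corners are vertices of the box $[-M(t),M(t)]$, and the $t$-centres are centres of some of its faces. The majority argument below is that of Baker and Pixley \cite{bp}. Two-variable inequalities also govern the algebra $(\{-1,0,1\},\boxplus)$ in Brady's notes \cite[Example 1.6.8]{brady}, which suggested their use here.

\begin{lem}\label{corner}
$(a)$ Every $t$-centre belongs to $\|t\|H^k(A)$, where $k=O(\log(n+1))$ with an absolute constant.

\noindent$(b)$ Let $K\subset[n]$ and $\mu>0$ satisfy $\|t_aa_K\|\leq\mu$ for all $a$, and put $\sigma(a)=[t_aa_K]_\mu$. Let $\epsilon\in\{-1,1\}^K$. Suppose that for all signed indices $\ell,\ell'$, equal or not, with $\epsilon_\ell=\epsilon_{\ell'}=1$, some $a\in A$ satisfies $\sigma_\ell(a)+\sigma_{\ell'}(a)>0$. Then some $t$-corner $U$ satisfies $U_K=\mu\epsilon$.

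\noindent$(c)$ The set of pairs $(t,P)$ such that $P$ is a $t$-centre is compact.
\end{lem}
\begin{pf}
Suppose that $W\in\Real^K$ agrees with some $t$-left sum on each set of at most two coordinates. Split a set $S\subset K$ of $s\geq3$ elements into three nearly equal parts. The majority of three $t$-corners, each agreeing with $W$ on a different union of two parts, agrees with $W$ on $S$. It is a $t$-corner, since on any two coordinates it coincides with one of the three. A union of two parts has at most $2+\frac23(s-2)$ elements. Hence $O(\log(n+1))$ rounds of majorities, starting from left sums, produce a $t$-corner $U$ with $U_K=W$.

$(a)$ A left sum is unchanged if we keep only the at most $n$ terms that supply its coordinates, together with one term of weight $\|t\|$. Bracket these terms in a balanced way. Then use the previous paragraph with $K=[n]$, and \eqref{depth}.

$(b)$ Given $\ell,\ell'$, choose $a$ with, say, $\sigma_\ell(a)=1$ and $\sigma_{\ell'}(a)\geq0$. Put $a$ first. If $\sigma_{\ell'}(a)=0$, put second a point $a'$ with $\sigma_{\ell'}(a')=1$. The resulting left sum agrees with $\mu\epsilon$ at $\ell$ and $\ell'$, so the first paragraph applies to $W=\mu\epsilon$.

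$(c)$ It suffices to show that if $U^k$ is a $t^k$-left sum and $(t^k,U^k)\to(t,U)$, then $U$ is a $t$-left sum. Passing to a subsequence, we may assume that neither the order of $A$ nor the point $a^i$ supplying coordinate $i$ depends on $k$. Then $U_i=t_{a^i}a^i_i$ and $|U_i|=M_i(t)$. Reorder the points with $t_a>0$ by decreasing ratio $t^1_a/t_a$, keeping the old order in case of ties, and put the other points last. If $t_a|a_i|=M_i(t)>0$, then $t^1_a|a_i|=M_i(t)\,t^1_a/t_a$. So $a^i$ comes first among these points in the new order, and $U$ is the corresponding $t$-left sum.
\end{pf}

\section{On the Convex Hull of a Finite Set}

\subsection{Construction of a Normal Form}\label{tree}

Let $A\subset\Real^n$ be finite and let $z\in\Bs[A]$. We attach to $z$ a finite tree carrying two-coordinate tests, and show that any subset of $A$ that passes these tests generates $z$ up to a scalar.

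Write $z$ as in Fact \ref{basic}$(a)$. Let $t^0_a$ be the largest coefficient with which $a$ occurs, or $0$ if it does not occur. Thus $\|t^0\|=1$. Let $I$ be the support of $M(t^0)$. The point $z$, and all $t$-centres with $t\leq t^0$, vanish outside $I$. Take $X,Y$ from Lemma \ref{XY}. After rescaling, there is a partition $I=D\cup T$ with
$$X=\one_I,\qquad Y=\one_D-\one_T,\qquad z_i=1\ \text{ for } i\in D.$$

Each node $\nu$ of the tree will have a {\bf block} $K_\nu\subset I$, weights $t^\nu\in[0,1]^A$ and a level $\mu_\nu>0$, subject to the following condition.

\begin{itemize}
\item[(N)] $\|t^\nu_aa_{K_\nu}\|\leq\mu_\nu$ for all $a\in A$, and $z_{K_\nu}$ is the value of a bracketed sum with terms of the form $s\,t^\nu_aa_{K_\nu}$, $s\in[0,1]$.
\end{itemize}

Put $\sigma^\nu(a)=[t^\nu_aa_{K_\nu}]_{\mu_\nu}$. A {\bf test} is a pair $\{\ell,\ell'\}$ of signed indices, possibly equal, attached to a node $\nu$. A point $a$ {\bf passes} it if $\sigma^\nu_\ell(a)+\sigma^\nu_{\ell'}(a)>0$. Each node will also have one or two disjoint sub-blocks.

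The root has block $I$, weights $t^0$, level $1$ and the single sub-block $T$. Its tests are the pairs with $X_\ell=X_{\ell'}=1$ or $Y_\ell=Y_{\ell'}=1$. By Fact \ref{basic}$(b)$,$(c)$, each of them is passed by a point of $A$.

Each sub-block $K$ of a node $\nu$ with $z_K\neq0$ is the block of a child $\nu'$, defined as follows. Put $b_a=t^\nu_aa_K$. Let $\Gamma_\rho$ be the digraph on $K$ with an arc $i\to k$ whenever
$$\tp(b_a)_i\leq\tp(b_a)_k\quad\text{for all $a$ with }\|b_a\|>\rho.$$
This digraph grows with $\rho$, is locally constant to the right, and is complete for $\rho=\mu_\nu$. So there is a least $\mu\in[\,\|z_K\|,\mu_\nu]$ for which $\Gamma_\mu$ is connected. Set
$$\mu_{\nu'}=\mu,\qquad t^{\nu'}_a=t^\nu_a\,\frac{\mu}{\max\{\mu,\|b_a\|\}}.$$
Lemma \ref{prune}, applied to $\Gamma_\mu$ with $\rho=\mu$, gives (N) for $\nu'$. The vector $\sigma^{\nu'}(a)$ is $\tp(b_a)$ if $\|b_a\|\geq\mu$, and $0$ otherwise. There are two cases.

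\medskip
\noindent$(i)$ $\mu=\|z_K\|$. Put $\tau=\tp(z_K)$. The tests of $\nu'$ are the pairs $\{i,-k\}$ with $i,k\in K$ and $\tau_i>\tau_k$. Each is passed by a point of $A$, by (N) and Fact \ref{basic}$(b)$,$(c)$. The only sub-block is $\{i\in K:\tau_i=0\}$.

\medskip
\noindent$(ii)$ $\mu>\|z_K\|$. For $\rho$ slightly smaller than $\mu$, $\Gamma_\rho$ is disconnected and is defined by the points with $\|b_a\|\geq\mu$. Split $K$ into two nonempty sub-blocks joined by no arc of $\Gamma_\rho$. The tests of $\nu'$ are the pairs $\{i,-k\}$ with $i$ and $k$ in different sub-blocks. Each is passed by a point of $A$, since $i\to k$ is not an arc.

\medskip
Below the root the blocks decrease strictly, so the construction stops. The weights do not increase from a node to its children. Two further properties follow from the construction.

\begin{itemize}
\item[(P1)] If $\nu'$ is a descendant of $\nu$ and the restriction of $\sigma^\nu(a)$ to $K_{\nu'}$ is nonzero, then this restriction equals $\sigma^{\nu'}(a)$.
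\item[(P2)] A test is attached below the root if and only if it has the form $\{i,-k\}$ with $i\neq k$ in $T$. It is then attached to the lowest node whose block contains $i$ and $k$.
\end{itemize}

\begin{defn}
A finite sequence of vectors is {\bf graded} if, in each coordinate, its first nonzero entry (if any) has the largest absolute value. Let $G(A)$ be the set of vectors $P^0\ls\cdots\ls P^n$, where $(P^0,\dots,P^n)$ is graded, each $P^j$ is a $t^j$-centre for some $t^j\in[0,1]^A$, and $\|t^0\|=1$. Put
$$F(A)=\big\{\tfrac12(U+V): U,V\in G(A),\ |U|=|V|\big\}.$$
\end{defn}

\begin{thm}\label{normal}
For every nonempty finite $A\subset\Real^n$,
$$\Bs[A]=\big\{w^1\boxplus\cdots\boxplus w^n:\ w^1,\dots,w^n\in F(A)\text{ lie in one closed orthant}\big\}.$$
Moreover, in the construction above, suppose that $\emptyset\neq A'\subset A$ and that each test is passed by a point of $A'$. Then $z\in\theta\,\Bs[A']$, where $\theta=\max_{a\in A'}t^0_a$.
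\end{thm}
\begin{pf}
The inclusion $\supset$ follows from Lemma \ref{corner}$(a)$ and \eqref{depth}. We now express $z$ by means of centres formed from $A'$. We claim that for each node $\nu$, with block $K$ and level $\mu$, and each sub-block $L$ of $\nu$, there are $t^\nu$-centres $P,P'$ with the following properties. They vanish on $L$ and have absolute value $\mu$ on $K\setminus L$. On $K\setminus L$ they satisfy $P=P'=z$ at the root and in case $(i)$, and $P=-P'$ in case $(ii)$.

At the root, $X$ and $Y$ are corners by Lemma \ref{corner}$(b)$, and we take $P=P'=\one_D$. At any other node $K\subset T$, so $\{i,k\}$ and $\{-i,-k\}$ are root tests for all $i,k\in K$. By (P1), the points passing them satisfy the same inequalities for $\sigma^\nu$. So Lemma \ref{corner}$(b)$ applies to every $\epsilon$ such that $\{i,-k\}$ is a test of $\nu$ whenever $\epsilon_i>\epsilon_k$. In case $(i)$ this includes $\tau\ls\one$ and $\tau\ls(-\one)$, whose mean is $\tau$. In case $(ii)$ it includes the four sign vectors that are constant on each sub-block, whose means include $\pm\one_{K\setminus L}$. The claim follows.

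Fix $i$ with $z_i\neq0$. The nodes whose blocks contain $i$ form a chain $\nu_0,\dots,\nu_r$ starting at the root, with $r\leq n$. Call their blocks $K_0,\dots,K_r$. No sub-block of $\nu_r$ contains $i$, so $\nu_r$ is not in case $(ii)$. Let $K_{r+1}$ be its only sub-block. Let $P^j,P'^j$ be given by the claim for $\nu_j$ and $K_{j+1}$, and put
$$U=P^0\ls\cdots\ls P^r,\qquad V=P'^0\ls\cdots\ls P'^r.$$
On $K_j\setminus K_{j+1}$ the centres of index less than $j$ vanish. Those of index greater than $j$ have absolute value at most $\mu_{\nu_j}$ there, because the weights do not increase. All the centres vanish on $K_{r+1}$ and outside $I$. Hence both sequences are graded, and $U=P^j$, $V=P'^j$ on $K_j\setminus K_{j+1}$. It follows that $|U|=|V|$, and that $w^i=(U+V)/2$ satisfies
$$w^i_i=z_i,\qquad w^i_k\in\{0,z_k\}\quad\text{for all }k.$$
If $z_i=0$, the root centre $w^i=\one_D$ has the same properties. Therefore $z=w^1\boxplus\cdots\boxplus w^n$.

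Lemma \ref{corner}$(a)$ and \eqref{depth} now give $z\in\theta\,\Bs[A']$. When $A'=A$, padding the sequences with the $0$-centre $0$ shows that $w^i\in F(A)$. This proves the inclusion $\subset$.
\end{pf}

\subsection{Compactness and Finite Generation}

Part $(c)$ below is the analogue, for any finite set, of the decomposition of a two-point hull into segments given in \cite{b15}.

\begin{prop}\label{topo}
Let $A\subset\Real^n$ be finite and nonempty.

\noindent$(a)$ $\Bs[A]=H^k(A)$ for some $k=O(\log(n+1))$ independent of $A$.

\noindent$(b)$ $\Bs[A]$ is compact.

\noindent$(c)$ $\Bs[A]$ is a finite union of sets $\Bs[E]$, where each $E$ is a finite subset of a closed orthant.
\end{prop}
\begin{pf}
$(a)$ In Theorem \ref{normal}, the left sums and the final sum are associative, so they can be bracketed in a balanced way. Apply Lemma \ref{corner}$(a)$ and \eqref{depth}.

$(b)$ In one coordinate, the graded sequences $(u_0,\dots,u_n)$ form the union over $j$ of the closed sets defined by $u_0=\dots=u_{j-1}=0$ and $|u_j|=\max_l|u_l|$. On the $j$-th set the left sum equals $u_j$. So the graded sequences form a closed set on which the left sum is continuous. By Lemma \ref{corner}$(c)$, $G(A)$ and $F(A)$ are compact. Theorem \ref{normal} and the continuity of $\boxplus$ on each closed orthant give the claim.

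$(c)$ By $(a)$, it suffices to consider bracketed sums with terms $t_1x^1,\dots,t_mx^m$, where $m\leq2^k$. Fix the bracketing, the points $x^j\in A$, an index $j_0$ with $t_{j_0}=1$, and the signs of all the numbers $t_j|x^j_i|-t_l|x^l_i|$. There are finitely many choices. Let $W\subset[0,1]^m$ be the set of coefficients realizing one of them, and assume $W\neq\emptyset$. On $W$, the $i$-th coordinate of the value is either $0$ or $t_jx^j_i$ for a fixed $j$. These formulas define a linear map $f$ sending $\Real^m_+$ into a closed orthant, with $f(t\vee t')=f(t)\boxplus f(t')$. By $(b)$, $f(\overline W)\subset\Bs[A]$.

The cone spanned by $\overline W$ is defined in $\Real_+^m$ by inequalities $\alpha t_j\leq\beta t_l$ with $\alpha,\beta\geq0$. It is therefore closed and stable under coordinatewise minima. For each coordinate $j$ that does not vanish on it, let $g^j$ be its least element with $j$-th entry $1$. Every $t\in W$ satisfies $t=\bigvee_jt_jg^j$, and in particular $\max_jt_jg^j_{j_0}=1$. Hence $f(W)\subset\Bs[E]\subset\Bs[A]$, where $E$ consists of the points $f(g^j/g^j_{j_0})$.
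\end{pf}

\subsection{The Carath\'eodory Number}

Let $c_n$ be the least number $c$ such that, for every $S\subset\Real^n$, each point of $\Bs[S]$ lies in the hull of at most $c$ points of $S$. By Fact \ref{basic}$(a)$, only finite sets $S$ matter. Let $b^{ik}$ be the vector with entry $1$ at $i$ and $k$, and $-1$ elsewhere.

\begin{expl}\label{lower}\rm
Let $n\geq3$. For $k\geq3$ put $a^{2k}=\frac12b^{2k}$. For every other pair $i<k$, obtain $a^{ik}$ from $b^{ik}$ by replacing an entry $1$ in position $2$ or $3$, if there is one, by $0$. Let $A$ consist of the points $a^{ik}$ together with $b^{22}$ and $b^{33}$. We show that $z=(1,\frac12,\dots,\frac12)$ lies in $\Bs[A]$ and needs all $\binom n2+2$ points.

By Lemma \ref{corner}$(b)$ with all weights equal to $1$, the vectors $(1,1,-1,\dots,-1)$ and $(1,-1,1,\dots,1)$ are corners. So their mean $e_1$ lies in $\Bs[A]$. With weight $\frac12$ on the points of norm $1$ and weight $1$ on the others, $\frac12\one$ is a corner. Hence $z=e_1\boxplus\frac12\one\in\Bs[A]$.

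The point $a^{ik}$ is the only point of $A$ with $x_i+x_k>0$, so it is needed by Fact \ref{basic}$(b)$. Suppose that a bracketed sum for $z$ avoids $b^{uu}$, where $u\in\{2,3\}$. The sign vectors $\sigma=[\,\cdot\,]_1$ of its terms, hence of its partial sums, satisfy $\sigma_u\leq0$ and $\sigma_2+\sigma_k\leq0$ for all $k\geq3$. If two such vectors are opposite on $\{2,\dots,n\}$, all these inequalities are equalities, so both vectors vanish there. Since $[z]_1=e_1$, descending through the expression shows that the sign vector of every term vanishes on $\{2,\dots,n\}$. But each point of $A$ of norm $1$ has an entry $\pm1$ there. So every term has norm less than $1$, which contradicts $z_1=1$.
\end{expl}

For the upper bound we return to the setting of Subsection \ref{tree}. Let $A'$ be a minimal subset of $A$ such that each test is passed by one of its points. Each $a\in A'$ is then the only point of $A'$ passing some test. Choose one such test for each $a$, say that $a$ {\bf owns} it, and let $\mathcal E$ be the set of chosen tests. Thus $|\mathcal E|=|A'|$, and each point of $A'$ passes exactly one test of $\mathcal E$.

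We write $\sigma(a)$ for the sign vector at the root. If $\ell$ occurs in a test, then $\{\ell,\ell\}$ is a root test, so we can fix $g_\ell\in A'$ with $\sigma_\ell(g_\ell)=1$. No index $-d$ with $d\in D$ occurs in a test. We read a test $\{\ell,-m\}$ as two arcs $\ell\to m$ and $-m\to-\ell$. Three facts will be used repeatedly.

\begin{itemize}
\item[(T1)] If $\{\ell,\ell'\}\in\mathcal E$, $a\in A'$ and $\sigma_\ell(a)+\sigma_{\ell'}(a)>0$, then $a$ owns this test. This follows from (P1).
\item[(T2)] If a test $\ell\to m$ of $\mathcal E$ is attached to $\nu$, no path from $\ell$ to $m$ consists of other tests of $\mathcal E$ attached to $\nu$ or its descendants. Indeed, by (P1) the vector $\sigma^\nu$ of its owner would be nondecreasing along such a path.
\item[(T3)] Suppose that some non-root tests form a connected graph on $S\subset T$, with $|S|\geq2$. Let $\nu$ be the lowest node whose block contains $S$. Then one of these tests is attached to $\nu$, and every non-root test within $S$ is attached to $\nu$ or a descendant. This follows from (P2), since the blocks of the children of $\nu$ are disjoint.
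\end{itemize}

A pair of distinct coordinates is {\bf empty} if it carries no test of $\mathcal E$. The tests $\{\ell,m\}$ and $\{-\ell,-m\}$ are called {\bf opposite}.

\begin{lem}\label{rough}
If there are $e$ empty pairs, then $|\mathcal E|\leq\binom n2-e+3n-1$.
\end{lem}
\begin{pf}
Delete the at most $2n$ tests owned by the points $g_\ell$. By (T1), each $\sigma(g_\ell)$ is nondecreasing along the remaining arcs, so no remaining path leads from an index $\ell$ to $-\ell$. This excludes a test $\{\ell,\ell\}$, and also two tests $\{\ell,m\}$, $\{\ell,-m\}$. Hence a pair of coordinates carries at most two remaining tests, and if it carries two they are opposite.

The pairs carrying two remaining tests form a forest. Indeed, a cycle of such pairs gives a path, usable in both directions, from some $\ell$ to $\pm\ell$, and the sign must be $+$. Choose a root test on this cycle if there is one, and otherwise the test given by (T3). Going round the cycle the other way contradicts (T2). So at most $\binom n2-e+n-1$ tests remain.
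\end{pf}

A {\bf clique} is a set $Q$ of four distinct signed indices of the same sign, any two of which form a test of $\mathcal E$. By (P2) these six tests are root tests.

\begin{lem}\label{clique}
There is an absolute constant $\kappa$ with the following property. Suppose that there are at most $3n$ empty pairs. Let $V,S\subset[n]$ be disjoint, with $|V|\leq4$, $|S|\geq\kappa\sqrt n$, and no empty pair between $V$ and $S$. Then there are a clique $Q$ with coordinates in $S$ and indices $\ell_v\in\{v,-v\}$, $v\in V$, such that the tests of $\mathcal E$ between $v$ and the coordinates of $Q$ are exactly $\{\ell_v,q\}$, $q\in Q$. Each of the six owners $a$ of the tests of $Q$ satisfies
\begin{equation}\label{six}
\sigma_{\ell_v}(a)=-1\quad\text{for all }v\in V.
\end{equation}
\end{lem}
\begin{pf}
After shrinking $S$ by a bounded factor, we may assume that for each $v\in V$ the set of signs $(\alpha,\beta)$ with $\{\alpha v,\beta i\}\in\mathcal E$ does not depend on $i\in S$. By Tur\'an's theorem, $S$ contains at least $|S|^2/(|S|+6n)\geq|S|^2/(7n)$ coordinates with no empty pair among them. If $\kappa$ is large, Ramsey's theorem gives four of them $i_1<\dots<i_4$, all in $D$ or all in $T$, and signs $\alpha,\beta$ such that $\{\alpha i_j,\beta i_l\}\in\mathcal E$ for all $j<l$.

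Suppose that $\alpha\neq\beta$. Then the four coordinates lie in $T$, and these tests are non-root arcs $\alpha i_j\to\alpha i_l$. The pairs $i_1i_3$, $i_1i_4$, $i_2i_4$ form a connected graph, and each of their arcs can be replaced by a path of length two. By (T3) this contradicts (T2). So $\alpha=\beta$, and we have a clique $Q$.

Let $\ell=\pm v$ with $v\in V$. If $\{\ell,-q\}\in\mathcal E$ for all $q\in Q$, then (T1) gives $\sigma_q(g_\ell)=1$ for at least three $q\in Q$. Then $g_\ell$ owns three tests of $Q$, which is impossible. If both $\{v,q\}$ and $\{-v,q\}$ belong to $\mathcal E$ for all $q\in Q$, the path $q\to-v\to-q'$ contradicts (T2) for the root test $\{q,q'\}$. This proves the first claim. An owner $a$ of a test of $Q$ has $\sigma_q(a)=1$ for some $q\in Q$, and does not own $\{\ell_v,q\}$. So (T1) gives \eqref{six}.
\end{pf}

\begin{lem}\label{exact}
If $n$ is large enough and $|\mathcal E|\geq\binom n2+2$, then $|\mathcal E|=\binom n2+2$ and $0\in\Bs[A']$.
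\end{lem}
\begin{pf}
By Lemma \ref{rough} there are fewer than $3n$ empty pairs. Call a coordinate {\em regular} if it lies in at most $n/5$ empty pairs. The number $s$ of irregular coordinates is less than $30$. For large $n$, Lemma \ref{clique} applies to any set $V$ of at most four regular coordinates. Applied to $V=\{v\}$, it also shows that any coordinate $v$ lies in fewer than $\kappa\sqrt n$ pairs carrying several tests of $\mathcal E$. So an irregular coordinate occurs in at most $\frac45n+3\kappa\sqrt n+2\leq\frac9{10}n$ tests of $\mathcal E$.

\medskip
\noindent{\em Step 1. A pair of regular coordinates does not carry two opposite tests of $\mathcal E$.} Apply Lemma \ref{clique} to the pair $\{v,w\}$, and write $\ell=\ell_v$, $m=\ell_w$. By \eqref{six} and (T1),
\begin{equation}\label{anti}
\{-\ell_v,-\ell_w\}\notin\mathcal E.
\end{equation}
Suppose that $\{\ell,-m\}$ and $\{-\ell,m\}$ both belong to $\mathcal E$, and take $q\in Q$. We have paths $\ell\to m\to-q$ and $m\to\ell\to-q$. By (T2), neither $\{\ell,q\}$ nor $\{m,q\}$ is a root test. By (P2), the three coordinates lie in $T$, and $\ell,m$ have the same sign. So all four tests are non-root. Applying (T3) to $\{\ell,q\}$ and $\{m,q\}$ now contradicts (T2).

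\medskip
\noindent{\em Step 2. At most $\binom{n-s}2+2$ tests of $\mathcal E$ involve only regular coordinates.} In this step we consider only such tests. By Step 1, a pair carries at most two of them, and if it carries two they have the form $\{\ell,m\}$, $\{\ell,-m\}$. Call such a couple of tests, or a single test $\{\ell,\ell\}$, a {\em lock} on $\ell$. The number of tests equals the number of nonempty pairs plus the number of locks.

Distinct locks are disjoint. By (T1), every $a\in A'$ with $\sigma_\ell(a)=1$ owns a test in each lock on $\ell$. Taking $a=g_\ell$ shows that $\ell$ has at most one lock. If $\ell=\pm v$ is locked, at most two points of $A'$ have $\sigma_\ell=1$, so \eqref{six} forces $\ell=\ell_v$ in every application of Lemma \ref{clique}. In particular $v$ and $-v$ are not both locked.

Let $\ell\neq m$ be locked indices of the same sign. We claim that their coordinates form an empty pair. No $a\in A'$ has $\sigma_\ell(a)=\sigma_m(a)=1$, since the two locks are disjoint. We exclude the four possible tests in turn.
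\begin{itemize}
\item The test $\{-\ell,-m\}$ is excluded by \eqref{anti}.
\item If $\{\ell,m\}\in\mathcal E$, it is a root test, so its owner has, say, $(\sigma_\ell,\sigma_m)=(1,0)$. The test therefore belongs to the lock on $\ell$. Then $\{\ell,-m\}\in\mathcal E$ has the same owner by (T1), which is impossible.
\item If $\{\ell,-m\}\in\mathcal E$, then $g_\ell$ owns it, because $\sigma_m(g_\ell)\leq0$. So it belongs to the lock on $\ell$, and $\{\ell,m\}\in\mathcal E$, which was just excluded. The test $\{-\ell,m\}$ is symmetric.
\end{itemize}
If $u_+$ positive and $u_-$ negative indices are locked, the number of tests is thus at most
$$\binom{n-s}2+u_+-\binom{u_+}2+u_--\binom{u_-}2\leq\binom{n-s}2+2.$$

It follows that $|\mathcal E|\leq\binom{n-s}2+2+\frac9{10}ns$. For large $n$ and $1\leq s<30$ this is less than $\binom n2+2$. Hence $s=0$ and $|\mathcal E|=\binom n2+2$.

\medskip
\noindent{\em Step 3. $0\in\Bs[A']$.} The vectors $X$ and $Y$ are $t^0$-corners of $A'$, and $t^0$ does not vanish on $A'$. By Lemma \ref{corner}$(a)$ it suffices to show that $-X$ or $-Y$ is a corner too. Suppose that the hypothesis of Lemma \ref{corner}$(b)$ on $K=I$ fails for both. It cannot fail for a pair within $T$, since these pairs are root tests. For $d\in D$ we always have $\ell_d=d$, so by \eqref{six} it cannot fail for a pair within $D$. Hence there are $d,d'\in D$ and $k,k'\in T$ such that $\sigma_k\leq\sigma_d$ and $\sigma_{-k'}\leq\sigma_{d'}$ throughout $A'$.

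Apply Lemma \ref{clique} to $\{d,d',k,k'\}$. Let $m$ be the one of $k,-k'$ that has the sign of $Q$. Then $\sigma_m\leq\sigma_h$ throughout $A'$ for some $h\in\{d,d'\}$. If $\ell_{|m|}=-m$, then \eqref{six} gives a point with $\sigma_m=1$ and $\sigma_h=-1$. Otherwise, for $q\in Q$, $\{m,q\}$ is a root test of $\mathcal E$. Its owner does not own $\{h,q\}$, so it satisfies $\sigma_m>-\sigma_q\geq\sigma_h$. Both cases are contradictory.
\end{pf}

\begin{thm}\label{cara}
For all $n\geq3$,
$$\binom n2+2\leq c_n\leq\binom n2+3n.$$
For all sufficiently large $n$, $c_n=\binom n2+2$.
\end{thm}
\begin{pf}
The lower bound is Example \ref{lower}. Choose $a\in A$ with $t^0_a=1$. By Theorem \ref{normal}, $z\in\Bs[A'\cup\{a\}]$, so $|\mathcal E|+1$ points suffice. Lemma \ref{rough} then gives the upper bound. For large $n$, either $|\mathcal E|+1\leq\binom n2+2$, or Lemma \ref{exact} applies. In the latter case $|A'|=\binom n2+2$ and $0\in\Bs[A']$. Theorem \ref{normal} gives $z=\theta y$ with $y\in\Bs[A']$ and $\theta\leq1$. Hence $z=0\boxplus\theta y\in\Bs[A']$.
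\end{pf}

\section{Limits of Linear Convexities}

For $p\in\mathbb N$ let $\Phi_p(x)=(x_1^{2p+1},\dots,x_n^{2p+1})$, and put
$$x\pp y=\Phi_p^{-1}\big(\Phi_p(x)+\Phi_p(y)\big),\qquad Co^p(S)=\Phi_p^{-1}\big(Co(\Phi_p(S))\big),$$
where $Co$ is the ordinary convex hull. These operations commute with rescaling, and $Co^p(S)$ lies in every coordinate box containing $S$.

The upper limit $Co^\infty(S)=Ls_{p\to\infty}Co^p(S)$ is the set of cluster points of the sequences $z^{(p)}\in Co^p(S)$. It is the Kuratowski-Painlev\'e limit, written $Lim$, when each of its points is the limit of a whole sequence of this kind. A set $C$ is {\bf $\mathbb B$-convex} if $Co^\infty(A)\subset C$ for every finite $A\subset C$ \cite{bh}.

\subsection{Reduction to Two Points}

In this subsection $p$ tends to infinity through an infinite subset of $\mathbb N$, and $N=2p+1$.

\begin{fact}\label{scalar}
Suppose that real numbers satisfy $u_p\to u$, $v_p\to v$ and $u_p\pp v_p\to w$. Then $|w|\leq\max\{|u|,|v|\}$, and $w=u\boxplus v$ unless $u=-v\neq0$. In particular $u\boxplus v\in\{0,w\}$.
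\end{fact}
\begin{pf}
We have $|u_p\pp v_p|\leq2^{1/N}\max\{|u_p|,|v_p|\}$. This gives the inequality and the case $u=v=0$. If, say, $|u|\geq|v|$ and $u\neq-v$, then $r_p=v_p/u_p$ has a limit in $]-1,1]$. Hence $u_p\pp v_p=u_p(1+r_p^N)^{1/N}\to u=u\boxplus v$.
\end{pf}

For constant endpoints the next lemma is contained in \cite{b15}. The new point is that the endpoints may move with $p$.

\begin{lem}\label{two}
Let $C$ be $\Bs$-convex, and let $x^{(p)},y^{(p)}$ be bounded sequences in $C$. Suppose that $C$ is closed or that both sequences are constant. If $z^{(p)}\in Co^p(\{x^{(p)},y^{(p)}\})$ converges to $z$, then $z\in C$.
\end{lem}
\begin{pf}
Write $z^{(p)}=\alpha_px^{(p)}\pp\beta_py^{(p)}$ with $\alpha_p,\beta_p\geq0$ and $\alpha_p\pp\beta_p=1$. We may assume that these four sequences converge to $\alpha,x,\beta,y$. Then $x,y\in C$ and $\max\{\alpha,\beta\}=1$, so $w=\alpha x\boxplus\beta y\in C$. By Fact \ref{scalar}, $z=w$ outside $J=\{i:\alpha x_i=-\beta y_i\neq0\}$.

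Assume $J\neq\emptyset$, and rescale so that $\alpha x_i=1$ on $J$. For $i\in J$ we have $w_i=0$, $|z_i|\leq1$ and
\begin{equation}\label{ratio}
z_i=\lim_p\,(r_{p,i}^N-1)^{1/N},\quad\text{where}\quad r_{p,i}=-\frac{\alpha_px^{(p)}_i}{\beta_py^{(p)}_i}\longrightarrow1.
\end{equation}

Let $S\subset J$ be such that $z_i>z_k$ for all $i\in S$ and $k\in J\setminus S$. Let $u^S$ be equal to $w$ outside $J$, to $1$ on $S$ and to $-1$ on $J\setminus S$. We claim that $u^S\in C$. This is clear for $u^J=\alpha x\ls\beta y$ and $u^\emptyset=\beta y\ls\alpha x$. For constant sequences $r_{p,i}$ does not depend on $i$, so no other $S$ occurs. In the remaining cases $C$ is closed. By \eqref{ratio}, for large $p$ there is a number $\lambda_p$ with $r_{p,i}>\lambda_p>r_{p,k}$ for all $i\in S$ and $k\in J\setminus S$. Necessarily $\lambda_p\to1$. The points
$$\frac{\alpha_px^{(p)}\boxplus\lambda_p\beta_py^{(p)}}{\max\{\alpha_p,\lambda_p\beta_p\}}$$
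belong to $C$. They converge to $u^S$ on $J$ by the choice of $\lambda_p$. They do so outside $J$ because $\boxplus$ is continuous except at the pairs $(u,-u)$, $u\neq0$. This proves the claim.

For $i\in J$ with $z_i\neq0$, define a point of $C$ by
$$w^i=\begin{cases}
w\boxplus z_i\,(u^S\boxplus u^J),\quad S=\{k\in J:z_k\geq z_i\},&\text{if }z_i>0,\\
w\boxplus|z_i|\,(u^S\boxplus u^\emptyset),\quad S=\{k\in J:z_k>z_i\},&\text{if }z_i<0.
\end{cases}$$
Then $w^i_i=z_i$, and every $w^i_k$ lies between $0$ and $z_k$. So $w$ and the points $w^i$ lie in one closed orthant, and their $\boxplus$-sum is $z$.
\end{pf}

To pass to more than two points, we recover one coordinate of the limit at a time, using a chord along which that coordinate is constant. The last step, a sum of vectors whose entries are either correct or zero, is modelled on \cite[Proposition 2.3.3]{b15}.

\begin{prop}\label{chord}
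Let $C$ be $\Bs$-convex and let $S\subset C$. If $S$ is finite, or if $S$ is bounded and $C$ is closed, then $Co^\infty(S)\subset C$.
\end{prop}
\begin{pf}
We prove by induction on $m$ that $C$ contains every limit $z$ of points $z^{(p)}\in Co^p(A_p)$, where $A_p\subset S$ has at most $m$ elements. By the classical Carath\'eodory theorem, the case $m=n+1$ gives the proposition. The case $m\leq2$ is Lemma \ref{two}, since for finite $S$ we can make $A_p$ constant along a subsequence.

Let $m\geq3$ and fix a coordinate $i$. For a given $p$, write $\Phi_p(z^{(p)})=\sum_{j\in[m]}\theta_j\Phi_p(x^j)$, with $x^j\in A_p$ and $\theta$ in the standard simplex. Since $m\geq3$, there is a nonzero $\delta\in\Real^m$ with
$$\sum_j\delta_j=0,\qquad\sum_j\delta_j\,(x^j_i)^N=0.$$
The line $\theta+\Real\delta$ meets the simplex in a segment, possibly reduced to a point, and each endpoint of this segment has a zero entry. The endpoints define points $u^{(p)}$ and $v^{(p)}$, each in the $Co^p$-hull of at most $m-1$ points of $S$, such that
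$$z^{(p)}=\alpha_pu^{(p)}\pp\beta_pv^{(p)},\qquad u^{(p)}_i=v^{(p)}_i=z^{(p)}_i,$$
with $\alpha_p,\beta_p\geq0$ and $\alpha_p\pp\beta_p=1$.

Along a subsequence, $(\alpha_p,\beta_p,u^{(p)},v^{(p)})$ converges to some $(\alpha,\beta,u,v)$ with $\max\{\alpha,\beta\}=1$. By induction $u,v\in C$, so $w^i=\alpha u\boxplus\beta v\in C$. Fact \ref{scalar} gives $w^i_k\in\{0,z_k\}$ for all $k$. Moreover $w^i_i=\alpha z_i\boxplus\beta z_i=z_i$. Doing this for every $i$, we obtain $z=w^1\boxplus\cdots\boxplus w^n\in C$.
\end{pf}

\subsection{Equivalence of the Two Convexities}

We can now state the main result.

\begin{thm}\label{main}
For any subset $C$ of $\Real^n$, the following are equivalent:

\noindent$(a)$ $C$ is $\Bs$-convex, that is, $x\boxplus ty\in C$ for all $x,y\in C$ and $t\in[0,1]$.

\noindent$(b)$ $C$ is $\mathbb B$-convex, that is, $Co^\infty(A)\subset C$ for every finite $A\subset C$.

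\noindent If $C$ is compact, they are also equivalent to:

\noindent$(c)$ $Lim_{p\to\infty}Co^p(C)$ exists and equals $C$.
\end{thm}
\begin{pf}
Proposition \ref{chord} shows that $(a)$ implies $(b)$. For compact $C$ it shows that $(a)$ implies $Co^\infty(C)\subset C$, and $(c)$ follows since $C\subset Co^p(C)$ for all $p$. Conversely, for $t\in[0,1]$ the points $(x\pp ty)/(1\pp t)\in Co^p(\{x,y\})$ converge to $x\boxplus ty$. So each of $(b)$ and $(c)$ implies $(a)$.
\end{pf}

Consequently $\Bs[S]$ is also the $\mathbb B$-convex hull of $S$, and all the results of Section 3 hold for the convexity of \cite{bh}. In the other direction, results on $\mathbb B$-convex sets, such as the separation results of \cite{b25}, need only the two-point hypothesis. The limiting argument used for max-plus convexity in \cite{bh} and \cite{gm} gives a further instance.

\begin{cor}
Let $r\geq2$. Any $(r-1)(n+1)+1$ points of $\Real^n$ can be partitioned into $r$ parts whose $\Bs$-convex hulls have a common point. A finite family of $\Bs$-convex sets has a common point as soon as every subfamily of at most $n+1$ sets has one.
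\end{cor}
\begin{pf}
For each $p$, Tverberg's theorem gives a partition whose $Co^p$-hulls share a point $z^{(p)}$. One partition occurs for infinitely many $p$. By Theorem \ref{main}, a cluster point of the corresponding $z^{(p)}$ lies in the hull of each part. The second claim follows from the case $r=2$ by Radon's proof of Helly's theorem.
\end{pf}

By \cite{b25}, one passage to the limit does not always produce a convex set. The last result gives the order of the number of passages required.

\begin{thm}\label{iter}
For a finite set $A\subset\Real^n$, put $A_0=A$ and $A_{k+1}=Co^\infty(A_k)$.

\noindent$(a)$ There is an absolute constant $c$ such that $A_k=\Bs[A]$ for all $k\geq c\log(n+1)$.

\noindent$(b)$ For every $n\geq3$ there is a finite $A\subset\Real^n$ such that $A_k\neq\Bs[A]$ whenever $3\cdot4^k\leq n$.
\end{thm}
\begin{pf}
$(a)$ The proof of Theorem \ref{main} shows that $H(S)\subset Co^\infty(S)$, so $H^k(A)\subset A_k$. Since $\Bs[A]$ is compact, Proposition \ref{chord} gives $A_k\subset\Bs[A]$ by induction. Now apply Proposition \ref{topo}$(a)$.

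$(b)$ Let $A=\{b^{ij}:i<j\}$. By Lemma \ref{corner}, $\one\in\Bs[A]$. Let $x_{(1)}\geq\dots\geq x_{(n)}$ be the ordered entries of $x$, and put $R_L=\{x:x_{(1)}+x_{(L)}\leq0\}$. We have $A\subset R_3$ and $\one\notin R_L$. So it suffices to prove that $Co^\infty(R_L)\subset R_{4L}$ when $4L\leq n$.

Every $y\in R_L$ satisfies
$$2L\,y_i+\sum_{j\in J}y_j\leq0\qquad\text{for all }i\in[n]\text{ and all }J\subset[n]\text{ with }|J|=4L.$$
This is clear if $y_{(1)}\leq0$. Otherwise at least $3L$ of the entries $y_j$, $j\in J$, are at most $-y_{(1)}$, so the sum over $J$ is at most $-2Ly_{(1)}$. These linear inequalities pass to $Co(R_L)$, where they imply $y_{(1)}+2y_{(4L)}\leq0$. Since $\Phi_p(R_L)=R_L$, every $x\in Co^p(R_L)$ satisfies $x_{(1)}+2^{1/(2p+1)}x_{(4L)}\leq0$. Letting $p$ tend to infinity gives the inclusion.
\end{pf}

\end{document}
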